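\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[square,numbers,sort]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\tLC}{\widehat{\theta}_{\mathrm{LC}}}
\newcommand{\tML}{\widehat{\theta}_{\mathrm{ML}}}
\newcommand{\tCD}{\widehat{\theta}_{\mathrm{CH,DT}}}
\newcommand{\ny}{\|y\|_{H^{-1}}}

\title{Efficient Utility Estimation in Any Dimension\\via Human Response Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Response times reveal how strongly a person prefers one option to another. Li et al.\ (2024) used them to estimate linear utilities in the EZ diffusion model, and proved asymptotic normality when each of a fixed set of queries is repeated $n\to\infty$ times. We show that their estimator and the maximum likelihood estimator can both be dominated by bias once the dimension is much larger than $n$. We then correct the likelihood estimator by discounting each choice according to its leverage. With a known decision barrier, the result is exactly unbiased for every fixed design, and its covariance is within a factor $1+Ch$ of the Cram\'er--Rao bound. Here $h$ is the largest leverage and $C$ is a universal constant. In the setting of Li et al., where the barrier is unknown, the error in every direction, scaled by the optimal standard deviation, is within Wasserstein distance $C/\sqrt n$ of a standard normal. This bound does not depend on the dimension, the queries, the preference strengths, or the barrier. We also obtain a Gaussian concentration bound for the full linear model from $O(\log(1/\delta))$ repetitions per query, and show that this order is necessary.
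\end{abstract}

\section{Introduction}\label{sec:intro}
Systems that learn from pairwise comparisons observe two things on each trial: the option that was picked and the time it took to pick it. The second signal matters most when preferences are strong, since the choice is then nearly deterministic while the time still varies with utility. \citet{li2024} made this precise for linear utilities in the EZ diffusion model~\citep{wagenmakers2007}. They divide each query's mean choice by its mean decision time and regress these ratios on the query features.

Their main theorem~\citep[Theorem~3.1]{li2024} states that this estimator is asymptotically normal. The theorem has three limits. Its variance bound credits every query with only the shortest expected decision time in the dataset. Every query must be repeated many times. Finally, the dimension, the queries, and the preferences are held fixed, so it does not say how many repetitions are enough. Their finite-sample bound covers one query, and they leave the full preference vector open.

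Later work addresses part of this. \citet{sawarni2025} prove asymptotic normality for i.i.d.\ queries in fixed dimension, without the minimum over queries. \citet{echenique2025} show that maximum likelihood amounts to minimizing a quadratic loss, and in fixed dimension classical theory makes this estimator efficient. Large feature spaces pose a further difficulty. For instance, suppose a retailer shows each of $d$ products $n$ times and wants the average utility of its catalog. Each estimated utility has a bias of order $1/n$, and these biases need not cancel. The noise in the average is only of order $1/\sqrt{nd}$, so the bias dominates when $d\gg n$. General debiasing methods reduce the total sample size needed from $d^2$ to about $d^{3/2}$~\citep{lin2024} or $d\log^2 d$~\citep{chang2026}, under i.i.d.\ sampling and moment assumptions. In the example, these sizes would still require $n$ to grow with $d$.

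In this paper, we remove the dependence on dimension. We multiply each choice by an explicit function of its decision time and its leverage, and then apply the likelihood formula. For a known barrier, this cancels the bias exactly. The estimator is asymptotically normal with the optimal variance whenever the largest leverage tends to zero, which is the condition of \citet{huber1973} for ordinary least squares. An unknown barrier can be estimated from $O(d)$ responses to repeated queries. \textbf{In the setting of Li et al., the number of repetitions needed for optimal, nearly Gaussian errors does not depend on the problem instance.}

Averaging the estimator over blocks, with trimming, gives a concentration bound for any utility difference in the full linear model. This supplies the non-asymptotic guarantee that \citet{li2024} left open, though for a different estimator, and it yields an error bound for best-arm identification. Our results are theoretical, and we report no experiments.

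Section~\ref{sec:setting} describes the model. Section~\ref{sec:estimation} defines the estimator and gives upper and lower bounds. Section~\ref{sec:bai} treats best-arm identification, and Section~\ref{sec:conclusion} lists limitations. Appendix~\ref{app:lit} reviews related work and the origins of our techniques. Appendix~\ref{app:proofs} contains the proofs.

\textit{Nomenclature}: We write $[N]=\{1,\dots,N\}$ and $\|y\|_A^2=y^\top Ay$. For a random variable $X$, $\Var[X]$ is its variance and $\|X\|_p$ is its $L^p$ norm. The Wasserstein distance from $X$ to a standard normal $G$ is $d_W(X)\coloneqq\sup_\psi|\E\psi(X)-\E\psi(G)|$, where $\psi$ ranges over $1$-Lipschitz functions. The letter $C$ denotes a universal positive constant that may change between occurrences, and $C_p$ may depend only on $p$. We write $A\asymp B$ if $B/C\le A\le CB$.

\section{Problem setting and preliminaries}\label{sec:setting}
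\paragraph{Choices and decision times with a linear utility.}
We use the model of \citet{li2024}. Arm $z\in\mathcal Z\subset\R^d$ has utility $z^\top\theta^*$, and a query $x$ is a difference of two arms. On query $x$, the evidence at time $s$ is $s\,x^\top\theta^*+B(s)$, with $B$ a standard Brownian motion. The decision time $t$ is the first time the evidence leaves $(-a,a)$, and the choice $c\in\{-1,1\}$ is its sign at that time. As in \citep{li2024}, the non-decision time is known, so $t$ is observed. With $u=x^\top\theta^*$,
\[
\E[c]=\tanh(au),\qquad \E[t]=\frac{a\tanh(au)}{u}\le a^2,
\]
where $\E[t]=a^2$ at $u=0$.

\paragraph{Learning objective: Estimating utility differences from a fixed dataset.}
The data are independent responses $(c_i,t_i)_{i\in[N]}$ to fixed nonzero queries $x_1,\dots,x_N$ that span $\R^d$. Queries may or may not repeat. The target is $y^\top\theta^*/a$ for a direction $y\ne0$, which is enough to rank arms. Define
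\[
\tau_i\coloneqq\E[t_i],\qquad H\coloneqq\sum_{i}\tau_i\,x_ix_i^\top,\qquad h\coloneqq\max_i\ \tau_i\,x_i^\top H^{-1}x_i .
\]
When $a$ is known, $a^2H$ is the Fisher information for $\theta^*/a$. The \emph{largest leverage} $h$ lies in $[d/N,1]$. If every query appears at least $n$ times, then $H\succeq n\tau_ix_ix_i^\top$ for each $i$, so $h\le1/n$.

We compare the standardized error of an estimator $\widehat\theta$ with the standardized score:
\[
Z\coloneqq\frac{a\,y^\top(\widehat\theta-\theta^*/a)}{\ny},\qquad
S\coloneqq\frac{y^\top H^{-1}\sum_i x_i\,(ac_i-t_i\,x_i^\top\theta^*)}{\ny}.
\]
The score $S$ is a sum of independent terms, with mean $0$ and variance $1$.

\section{Utility estimation}\label{sec:estimation}
Section~\ref{ssec:method} recalls two existing estimators and introduces the ``leverage-corrected estimator.'' Section~\ref{ssec:normal} compares their limiting behavior, and Section~\ref{ssec:conc} gives high-probability bounds.

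\subsection{Existing estimators and the leverage-corrected estimator}\label{ssec:method}
Let $\bar c_x$ and $\bar t_x$ be the mean choice and mean decision time on query $x$, and let $V\coloneqq\sum_it_ix_ix_i^\top$. The estimator of \citet{li2024} and the maximum likelihood estimator~\citep{echenique2025} are
\[
\tCD=\Big(\sum_ix_ix_i^\top\Big)^{-1}\sum_ix_i\,\frac{\bar c_{x_i}}{\bar t_{x_i}},
\qquad
\tML=V^{-1}\sum_ix_ic_i .
\]
The error of $\tML$ is $\sum_iV^{-1}x_i\,(c_i-t_ix_i^\top\theta^*/a)$. Each residual has mean zero, but it shares $t_i$ with its weight $V^{-1}x_i$, and this creates bias. The strength of that dependence is measured by the \emph{observed leverage}
\[
\ell_i\coloneqq t_i\,x_i^\top V^{-1}x_i\in(0,1].
\]

Our correction uses two fixed functions on $(0,\infty)$:
\[
f(s)\coloneqq\pi\sum_{j\ge0}(-1)^j\big(j+\tfrac12\big)e^{-\pi^2(j+1/2)^2s/2},
\qquad
k(s)\coloneqq s\sum_{j\ge1}\pi^2j^2e^{-\pi^2j^2s/2}.
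\]
The first is the density of the decision time when $u=0$ and $a=1$. For $s>0$ and $\ell\in[0,1]$, set
\begin{equation}\label{eq:chi}
\chi(s,\ell)\coloneqq\int_0^1K(s,r)\,\frac{(1-r)\ell}{1-r\ell}\,dr,
\qquad
K(s,r)\coloneqq\frac{s\,k(sr)\,f(s(1-r))}{f(s)},
\end{equation}
and let $\chi(0,\ell)\coloneqq0$. Given a value $\kappa\ge0$ for $1/a^2$, the leverage-corrected estimator is
\begin{equation}\label{eq:LC}
\tLC(\kappa)\coloneqq V^{-1}\sum_ix_ic_i\,\big[1-\chi(\kappa t_i,\ell_i)\big].
\end{equation}
Computing it takes $O(Nd^2)$ operations and $N$ one-dimensional integrals.

When $a$ is unknown, we estimate $1/a^2$ from the same data. Fix $M\ge0$ disjoint quadruples of observations, such that the four observations in a quadruple share a query. For quadruple $q$, label its responses $1,\dots,4$ and define
\begin{equation}\label{eq:kappa}
A_q\coloneqq\frac{(c_1t_2-c_2t_1)(c_1t_3-c_3t_1)}{t_4^3},\qquad
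D_q\coloneqq\frac{t_1t_2t_3}{t_4^3},\qquad
\widehat\kappa\coloneqq\max\Big\{0,\frac{\sum_qA_q}{\sum_qD_q}\Big\}.
\end{equation}
We take $M$ as large as the design allows. If $M=0$, we set $\widehat\kappa\coloneqq0$, in which case $\tLC(\widehat\kappa)=\tML$.

\subsection{Asymptotic normality, uniformly over all instances}\label{ssec:normal}
Our main result holds for every $N$, $d$, design, $\theta^*\in\R^d$, $a>0$, and $y\neq0$, with one universal constant.

\begin{theorem}[Efficiency and normality of $\tLC$]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] \emph{Known barrier.} The estimator $\tLC(a^{-2})$ has mean exactly $\theta^*/a$, and
\[
\frac{H^{-1}}{a^2}\ \preceq\ \operatorname{Cov}\big[\tLC(a^{-2})\big]\ \preceq\ (1+Ch)\,\frac{H^{-1}}{a^2}.
\]
Its standardized error satisfies $\E[(Z-S)^2]\le Ch$ and $d_W(Z)\le C\sqrt h$.
\item[(b)] \emph{Unknown barrier.} Let $\rho\coloneqq h\,\big(1+\frac{d}{M+1}\big)$. The standardized error of $\tLC(\widehat\kappa)$ satisfies
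\[
\E[(Z-S)^2]\le C\rho\qquad\text{and}\qquad d_W(Z)\le C\sqrt\rho .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Part (a) needs no repeated queries and no minimum sample size: even at $N=d$, the covariance is within a constant factor of the Cram\'er--Rao bound. For designs with $h=O(d/N)$, efficiency and normality hold whenever $d=o(N)$. Part (b) has the same rate once $M\ge d$. A learner can arrange this by asking any one of its queries $4d$ more times, which does not increase $h$.

In the setting of \citet[Theorem~3.1]{li2024} with $n\ge4$, we have $h\le1/n$ and $M\ge d$, so $\rho\le2/n$. This gives the following strengthening of their theorem.

\begin{corollary}[Repeated queries]\label{cor:repeat}
Let each query in a finite set $\mathcal X$ spanning $\R^d$ be asked $n\ge4$ times, and let $\tau_x$ be the expected decision time on $x$. Put $\zeta_*^2\coloneqq y^\top\big(\sum_{x\in\mathcal X}\tau_x\,xx^\top\big)^{-1}y$. Then
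\[
d_W\bigg(\frac{\sqrt n\;y^\top\big(\tLC(\widehat\kappa)-\theta^*/a\big)}{\zeta_*/a}\bigg)\le\frac{C}{\sqrt n}.
\]
In particular, this ratio converges in distribution to $\mathcal N(0,1)$ as $n\to\infty$, even if $d$, $\mathcal X$, $\theta^*$, $a$, and $y$ change arbitrarily with $n$.
\end{corollary}

Each query now carries its own weight $\tau_x$, where \citep{li2024} has $\min_{x'}\tau_{x'}$. This weight is also at least the choice-only weight $a^2\Var[c]$ of \citep[Theorem~3.2]{li2024}, since their ratio is $\sinh(2au)/(2au)\ge1$. Allowing bias cannot improve the variance either:

\begin{proposition}[Lower bound for all estimators]\label{prop:lower}
Suppose $h<1$, and let $\theta_s\coloneqq\theta^*+sH^{-1}y/\ny$. Every real-valued estimator $\widehat\psi$, even one that knows $a$, satisfies
\[
\sup_{|s|\le h^{-1/6}}\E_{\theta_s}\big[(\widehat\psi-y^\top\theta_s/a)^2\big]\ \ge\ (1-11h^{1/3})\,\ny^2/a^2 .
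\]
\end{proposition}

For a fixed instance, $\tML$ also attains this variance in the limit. However, neither existing estimator satisfies Corollary~\ref{cor:repeat}, even when all queries have the same preference strength:

\begin{proposition}[Bias of $\tCD$ and $\tML$]\label{prop:bias}
Let each standard basis vector of $\R^d$ be asked $n$ times, with $a=1$ and $\theta^*=y=(1,\dots,1)^\top$. Then $\tCD=\tML$, and their standardized error satisfies $\E[Z]\ge C^{-1}\sqrt{d/n}$ and $\Var[Z]\le C$. Hence $Z\to\infty$ in probability whenever $d/n\to\infty$.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:lower}. On this example, the existing estimators need $n/d\to\infty$ to be asymptotically centered, while $\tLC$ needs only $n\to\infty$.

\subsection{Non-asymptotic concentration for the full linear model}\label{ssec:conc}
We now turn the second-moment bound into an exponential one when queries are repeated. Fix $\delta\in(0,1/e]$ and an integer $J\ge4$, and put $m\coloneqq\lceil\log(1/\delta)\rceil$ and $R\coloneqq Jm$. Form $R$ disjoint blocks, each containing $\lfloor n_x/R\rfloor$ of the $n_x$ responses to each query $x$. Compute $y^\top\tLC(\widehat\kappa)$ from each block alone. Discard the $m$ largest and $m$ smallest values, and let $\widehat\psi(y)$ be the mean of the rest.

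\begin{theorem}[Non-asymptotic concentration of $\widehat\psi$]\label{thm:conc}
For every $\epsilon>0$, there are $J$ and $C_\epsilon$, depending only on $\epsilon$, with the following property. If each query in the dataset is asked at least $C_\epsilon\log(1/\delta)$ times, then for every $y\ne0$,
\begin{equation}\label{eq:conc}
\Pb\bigg(\Big|\widehat\psi(y)-\frac{y^\top\theta^*}{a}\Big|>(1+\epsilon)\,\frac{\ny}{a}\sqrt{2\log(1/\delta)}\bigg)\le5\delta .
\end{equation}
Conversely, take $d=1$, $a=1$, and one query $x=y=1$ asked $n\le\log(1/\delta)/50$ times. Then no estimator satisfies \eqref{eq:conc} with $\epsilon=0.1$ for all $\theta^*$.
\end{theorem}

The proof is in Appendix~\ref{app:conc}. Up to the factor $1+\epsilon$, the width is the usual tail bound for a Gaussian linear model with the same Fisher information. Compared with \citep[Theorem~3.3]{li2024}, the bound pools all queries, covers directions that were never queried, and allows zero utility differences.

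\section{Best-arm identification}\label{sec:bai}
Given a fixed dataset and a finite arm set $\mathcal Z$, recommend an arm $\widehat z$ such that $\widehat\psi(\widehat z-z)>0$ for every other arm $z$. If there is none, recommend any arm.

\begin{corollary}[Error probability]
Let $z^*$ be the best arm, and assume the repetition condition of Theorem~\ref{thm:conc}. If
\[
(z^*-z)^\top\theta^*>(1+\epsilon)\,\|z^*-z\|_{H^{-1}}\sqrt{2\log(1/\delta)}\qquad\text{for all }z\ne z^*,
\]
then $\Pb(\widehat z\ne z^*)\le5|\mathcal Z|\delta$.
\end{corollary}
\begin{proof}
By \eqref{eq:conc} and a union bound, $\widehat\psi(z^*-z)>0$ for all $z\neq z^*$, except with probability $5|\mathcal Z|\delta$. Since $\widehat\psi(-y)=-\widehat\psi(y)$, no other arm then qualifies.
\end{proof}

The rule does not use $a$. Apart from the gap condition, it needs no warm-up that grows with preference strength.

\section{Conclusion and future work}\label{sec:conclusion}
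Decision times allow linear utilities to be estimated at nearly the Cram\'er--Rao bound in any dimension, and without bias when the barrier is known. Choices alone admit no unbiased estimator, because a function of finitely many binary outcomes has bounded expectation.

Three limitations remain. First, if the barrier is unknown and no query is repeated, our estimator reduces to $\tML$ and our bound requires $hd\to0$. We do not know whether $h\to0$ suffices in that case. Second, the design must be fixed in advance, so we do not cover sampling that stops when a time budget runs out. Third, the exact cancellation relies on a constant barrier and a known non-decision time. Its sensitivity to these assumptions, and the size of our unoptimized constants, call for empirical study.

\appendix

\section{Literature review}\label{app:lit}
\subsection{Estimating utilities from response times}
\citet{sawarni2025} construct a Neyman-orthogonal loss that also handles nonlinear rewards. In the linear case, it weights queries by $\tau_x^2$ rather than $\tau_x$, so its limiting covariance is generally not the inverse Fisher information. \citet{echenique2025} identify the likelihood estimator and prove an $O(1/N)$ prediction-error bound for averaged stochastic gradient descent on its loss.

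The closest construction to ours is that of \citet{echenique2026}. For a known barrier, they give an exactly unbiased drift estimator from one response. Unbiased estimation of a stopped Wiener process's drift goes back to \citet{ferebee1983}. Echenique et al.\ apply unweighted least squares to these estimates and prove consistency under heterogeneous preferences, with an estimated barrier. When $N=d=1$, \eqref{eq:LC} recovers their estimator, up to the factor $1/a$. Our correction keeps unbiasedness while weighting observations by their own decision times, which is what makes it efficient. Our barrier estimator \eqref{eq:kappa} is a sample version of a variance identity in the proof of \citep[Theorem~3.1]{li2024}.

\subsection{Bias correction in growing dimension}
Leverage-based adjustments that remove the leading bias term are classical~\citep{firth1993}. \citet{lin2024} show that plug-in Z-estimators generally need $N\gg d^2$, of which Proposition~\ref{prop:bias} is an instance, and that the jackknife needs only about $d^{3/2}$ samples. \citet{chang2026} use higher-order corrections to obtain normality for regression coefficients when $d\log^2(eN)=o(N)$. These methods apply to many models. Ours uses the exact law of the decision time, and in return has no logarithmic factor and no distributional assumption on the queries.

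In the proof below, the comparison in Step~2 follows the treatment of a single conductance in stochastic homogenization~\citep{gloria2011}. Inequality \eqref{eq:div} is a discrete form of the variance bound for Skorokhod integrals; see \citep{dh2019}. Trimming to obtain sub-Gaussian deviations is a standard device~\citep{lugosi2021}.

\section{Proofs}\label{app:proofs}
\subsection{Properties of the diffusion model and of the correction}
Replacing $(t_i,\theta^*,a)$ by $(t_i/a^2,a\theta^*,1)$ preserves the model, by Brownian scaling. It leaves $h$, $\ell_i$, $\widehat\kappa t_i$, $Z$, and $S$ unchanged. \emph{We therefore take $a=1$ in all proofs.} Then $\tau_i\le1$.

Write $\Lap[\psi](\lambda)\coloneqq\int_0^\infty e^{-\lambda t}\psi(t)\,dt$. We use the following standard facts~\citep{borodin2002,echenique2025}. Under drift $u$, the pair $(c,t)$ has density
\begin{equation}\label{eq:density}
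\tfrac12\,e^{cu-u^2t/2}f(t),
\end{equation}
so $c$ and $t$ are independent. The function $f$ is smooth and positive, and
\begin{equation}\label{eq:f}
\Lap[f](\lambda)=\frac1{\cosh\sqrt{2\lambda}},\qquad
f(s)=\sqrt{\frac{2}{\pi s^3}}\sum_{j\ge0}(-1)^j(2j+1)e^{-(2j+1)^2/(2s)} .
\end{equation}

\begin{lemma}[Uniform moments]\label{lem:moments}
For any drift $u$, let $\tau=\E[t]$, $\gamma=t/\tau$, and $\xi=(c-ut)/\sqrt\tau$. Then $\E[\xi]=0$, $\E[\xi^2]=1$, $\E[e^{\pm\xi/2}]\le\sqrt2$, and $\Var[\gamma]\le1$. Moreover, $\|\gamma\|_p+\|1/\gamma\|_p+\|\xi\|_p\le C_p$ for every $p\ge1$.
\end{lemma}
\begin{proof}
By symmetry, assume $u\ge0$. From \eqref{eq:density}, \eqref{eq:f}, and the product formula for $\cosh$,
\[
\E[e^{-\lambda t}]=\frac{\cosh u}{\cosh\sqrt{u^2+2\lambda}}=\prod_{j\ge0}\Big(1+\frac{2\lambda}{u^2+\pi^2(j+1/2)^2}\Big)^{-1}.
\]
Thus $\gamma$ is distributed as a convex combination of standard exponential variables. Jensen's inequality gives $\E[\gamma^p]\le p!$ for integers $p\ge1$, and $\E[e^{\gamma/2}]\le2$.

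Since $1/\tau=u\coth u\ge\max\{1,u\}$, we have for $\lambda\ge0$
\[
\E[e^{-\lambda\gamma}]\le2\exp\Big(u-\sqrt{u^2+2\lambda\max\{1,u\}}\Big)\le2\exp\big(1-\sqrt{1+2\lambda}\big).
\]
The last step holds because the exponent increases in $u$ on $[0,1]$ and decreases on $[1,\infty)$. Hence $\E[\gamma^{-p}]=\Gamma(p)^{-1}\int_0^\infty\lambda^{p-1}\E[e^{-\lambda\gamma}]\,d\lambda\le C_p$.

Finally, $\xi=B(t)/\sqrt\tau$. Wald's identities give its mean and variance. The exponential supermartingale and Cauchy--Schwarz give $\E[e^{\pm\xi/2}]\le(\E[e^{\pm\xi-\gamma/2}]\,\E[e^{\gamma/2}])^{1/2}\le\sqrt2$.
\end{proof}

\begin{lemma}[Regularity of $\chi$]\label{lem:chi}
For all $s,s'\ge0$ and $\ell,\ell'\in[0,1]$,
\[
0\le\chi(s,\ell)\le C\ell\min\{s,1\},\quad
|\chi(s,\ell)-\chi(s,\ell')|\le Cs|\ell-\ell'|,\quad
|\chi(s,\ell)-\chi(s',\ell)|\le C\ell|s-s'| .
\]
\end{lemma}
\begin{proof}
The series for $f$ in \eqref{eq:f} is dominated by its first term as $s\to0$. The defining series for $f$ and $k$ are dominated by their first terms as $s\to\infty$. The same holds for their derivatives. For $s\le1$, comparison with an integral gives $\sum_jj^{p}e^{-\pi^2j^2s/2}\asymp s^{-(p+1)/2}$ for $p=2,4$. Therefore
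\begin{align*}
f(s)&\asymp s^{-3/2}e^{-1/(2s)}, & k(s)&\asymp s^{-1/2} &&(s\le1),\\
f(s)&\asymp e^{-\pi^2s/8}, & k(s)&\asymp s\,e^{-\pi^2s/2} &&(s\ge1),
\end{align*}
and for all $s>0$,
\begin{equation}\label{eq:logder}
\Big|\frac{sf'(s)}{f(s)}-\frac1{2s}\Big|+\Big|\frac{sk'(s)}{k(s)}\Big|\le C(1+s).
\end{equation}

Put $w\coloneqq r/(s(1-r))$. We claim that
\begin{equation}\label{eq:Kw}
\int_0^1K(s,r)(1+w)\,dr\le C\min\{s,1\}.
\end{equation}
For $s\le1$, we have $K(s,r)\le Cs(sr)^{-1/2}(1-r)^{-3/2}e^{-w/2}$. Since $r=ws(1-r)$ and $dr=s(1-r)^2\,dw$, this gives $K\,dr\le Cs\,w^{-1/2}e^{-w/2}\,dw$, and \eqref{eq:Kw} follows. For $s\ge1$, use $w\le1/(s(1-r))$ and the bound $(1+1/x)f(x)\le Ce^{-\pi^2x/8}$, valid for all $x>0$. The integral is then at most $C\int_0^\infty k(x)e^{\pi^2x/8}\,dx$, which is finite. This proves the claim.

The fraction in \eqref{eq:chi} lies in $[0,\ell]$, so \eqref{eq:Kw} gives the first inequality. Its derivative in $\ell$ is $(1-r)/(1-r\ell)^2\le1/(1-r)=1+sw$. Also, $\int K(1+sw)\,dr\le C\max\{s,1\}\min\{s,1\}=Cs$. This gives the second inequality.

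For the third, \eqref{eq:logder} implies $|s\,\partial_s\log K-w/2|\le C(1+s)$. Hence
\[
\int_0^1|\partial_sK|\,dr\le C\,\frac{1+s}{s}\int_0^1K(1+w)\,dr\le C .
\]
Integrate in $s$. The case $s'=0$ follows from the first inequality.
\end{proof}

\begin{lemma}[Exact cancellation]\label{lem:cancel}
For every drift $u$ and every $b\ge0$,
\[
\E\bigg[\frac{c\,\big(1-\chi(t,\tfrac{t}{t+b})\big)-ut}{t+b}\bigg]=0 .
\]
\end{lemma}
\begin{proof}
The variable is integrable by Lemmas~\ref{lem:moments} and~\ref{lem:chi}. If $u=0$, the claim follows from the symmetry of $c$, so assume $u\ne0$. Define
\[
\mu(\lambda)\coloneqq\sqrt{2\lambda}\coth\sqrt{2\lambda}=1+\sum_{j\ge1}\frac{2\lambda}{\lambda+\pi^2j^2/2}.
\]
Termwise differentiation gives $\mu'=\Lap[k]$. Differentiating the transform in \eqref{eq:f} gives $\mu\,\Lap[tf]=\Lap[f]$.

Let $\alpha(t)\coloneqq tf(t)/(t+b)$. At $\ell=t/(t+b)$, the fraction in \eqref{eq:chi} equals $t(1-r)/(t(1-r)+b)$. Thus $\chi(t,\frac t{t+b})f(t)$ is the convolution $(k*\alpha)(t)$. Put $\beta(t)\coloneqq(f-k*\alpha)(t)/(t+b)$, which is integrable. By \eqref{eq:density}, the expectation in the lemma equals
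\[
\sinh(u)\,\Delta(u^2/2),\qquad\text{where }\Delta\coloneqq\Lap[\beta]-\mu\,\Lap[\alpha].
\]
Applying $b-\partial_\lambda$ to a Laplace transform multiplies the underlying function by $t+b$. Therefore, for $\lambda>0$,
\[
(b-\partial_\lambda)\Delta=\big(\Lap[f]-\mu'\Lap[\alpha]\big)-\big(\mu\,\Lap[tf]-\mu'\Lap[\alpha]\big)=0 .
\]
So $\Delta(\lambda)$ is a constant multiple of $e^{b\lambda}$. As $\lambda\to\infty$, we have $\Lap[\beta]\to0$ and $0\le\mu\Lap[\alpha]\le\mu\Lap[f]\to0$. Hence $\Delta=0$.
\end{proof}

\subsection{Efficiency and normality of the leverage-corrected estimator}\label{app:main}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\gamma_i$ and $\xi_i$ be the variables of Lemma~\ref{lem:moments} for observation $i$. Define the deterministic quantities
\[
\phi_i\coloneqq\sqrt{\tau_i}\,H^{-1/2}x_i,\qquad e\coloneqq H^{-1/2}y/\ny,\qquad v_i\coloneqq\phi_i^\top e,\qquad \Pi_{ij}\coloneqq\phi_i^\top\phi_j .
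\]
Since $\sum_i\phi_i\phi_i^\top=I$, the matrix $\Pi$ is an orthogonal projection of rank $d$. We have $\sum_j\Pi_{ij}^2=\Pi_{ii}\le h$, $\sum_iv_i^2=1$, $v_i^2\le h$, and $S=\sum_iv_i\xi_i$. Their random counterparts are
\[
W\coloneqq\sum_i\gamma_i\phi_i\phi_i^\top,\qquad g_i\coloneqq\phi_i^\top W^{-1}e,\qquad Q_{ij}\coloneqq\phi_i^\top W^{-1}\phi_j .
\]
Here $\ell_i=\gamma_iQ_{ii}\le1$, so $|Q_{ij}|\le(\gamma_i\gamma_j)^{-1/2}$. This bound holds for any positive weights $\gamma$.

Until Step~6, $Z$ denotes the standardized error of $\tLC(1)$. By \eqref{eq:LC},
\[
Z=\sum_ig_i\eta_i,\qquad\text{where }\eta_i\coloneqq\xi_i-c_i\,\chi(t_i,\ell_i)/\sqrt{\tau_i}.
\]
A superscript $(j)$ means that $\gamma_j$ is replaced by $1$ in $W$. We write $\E_j$ for expectation over observation $j$ alone.

For any vector $b$, apply Cauchy--Schwarz to $b^\top W^{-1}b=\sum_j(\phi_j^\top b)(\phi_j^\top W^{-1}b)$, with weights $\gamma_j$. This gives $b^\top W^{-1}b\le\sum_j(\phi_j^\top b)^2/\gamma_j$. Taking $b=e$ and $b=\phi_i$ yields
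\begin{equation}\label{eq:energy}
\mathcal E\coloneqq\sum_j\gamma_jg_j^2\le\sum_j\frac{v_j^2}{\gamma_j},
\qquad
\sum_j\gamma_jQ_{ij}^2=Q_{ii}\le\sum_j\frac{\Pi_{ij}^2}{\gamma_j}.
\end{equation}
By Lemma~\ref{lem:moments} and Minkowski's inequality,
\begin{equation}\label{eq:Lp}
\|\mathcal E\|_p\le C_p,\qquad\|Q_{ii}\|_p\le C_p\,\Pi_{ii}.
\end{equation}
Since $g_i^2\le\mathcal E/\gamma_i$, each $g_i\eta_i$ has moments of all orders.

\paragraph{Step 1: Each term is conditionally centered.}
Let $b_i\coloneqq\tau_i(1/Q^{(i)}_{ii}-1)\ge0$. The Sherman--Morrison formula gives
\[
g_i=\frac{g_i^{(i)}}{1+(\gamma_i-1)Q_{ii}^{(i)}}=\frac{\tau_i\,g_i^{(i)}}{Q^{(i)}_{ii}}\cdot\frac1{t_i+b_i},
\qquad
\ell_i=\frac{t_i}{t_i+b_i}.
\]
None of $b_i$, $g_i^{(i)}$, and $Q_{ii}^{(i)}$ depends on observation $i$. Lemma~\ref{lem:cancel} therefore gives $\E_i[g_i\eta_i]=0$. In particular, $\E[Z]=0$ for every $y$, so $\tLC(1)$ is unbiased.

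\paragraph{Step 2: Decouple two observations from the rest.}
For $i,j\in[N]$, possibly equal, define
\[
\bar g_{ij}\coloneqq\max\{|g_i|,|g_j|\},\qquad
\Lambda_{ij}\coloneqq\max_{l\in\{i,j\}}\max\{\gamma_l,\,1/\gamma_l,\,|\xi_l|\}\ge1 .
\]
We claim that for $Y=\bar g_{ij}^2$ and for $Y=Q_{ij}^2\bar g_{ij}^2$,
\begin{equation}\label{eq:decouple}
\E[\Lambda_{ij}^p\,Y]\le C_p\,\E[\Lambda_{ij}^{-1}\,Y]\qquad\text{for all }p\ge0 .
\end{equation}
Consider positive weight vectors $\gamma,\gamma'$ that agree outside $\{i,j\}$ and have entries in $[1/\Lambda,\Lambda]$ on $\{i,j\}$. The resolvent identity gives
\[
g_i(\gamma)-g_i(\gamma')=-\sum_{l\in\{i,j\}}Q_{il}(\gamma)\,(\gamma_l-\gamma_l')\,g_l(\gamma'),
\]
and likewise for $g_j$. Hence $\bar g_{ij}(\gamma)\le3\Lambda^2\bar g_{ij}(\gamma')$. If the two vectors differ only in coordinate $i$, then
\[
W(\gamma)^{-1}\phi_i=\big[1-(\gamma_i-\gamma_i')Q_{ii}(\gamma)\big]\,W(\gamma')^{-1}\phi_i ,
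\]
and the bracket is at most $2\Lambda^2$ in absolute value. Changing one coordinate at a time, and using $Q_{ij}=Q_{ji}$, we get $|Q_{ij}(\gamma)|\le4\Lambda^4|Q_{ij}(\gamma')|$ in general.

Let $Y^\circ$ be the value of $Y$ when $\gamma_i$ and $\gamma_j$ are set to $1$. Applying these bounds in both directions gives
\[
Y^\circ/(144\Lambda_{ij}^{12})\le Y\le144\Lambda_{ij}^{12}\,Y^\circ .
\]
The variable $Y^\circ$ is independent of $\Lambda_{ij}$. By Lemma~\ref{lem:moments} and Jensen's inequality, $\E[\Lambda_{ij}^{p+12}]\le C_p$ and $\E[\Lambda_{ij}^{-13}]\ge1/C$. This proves \eqref{eq:decouple}.

\paragraph{Step 3: Bound the total interaction between observations.}
We apply \eqref{eq:decouple} three times. First, taking $i=j$,
\[
\sum_i\E[g_i^2]\le C\sum_i\E[\gamma_ig_i^2]=C\,\E[\mathcal E]\le C .
\]
Second, by \eqref{eq:energy} and $\sum_j\Pi_{ij}^2\le h$,
\[
\sum_i\E[Q_{ii}g_i^2]\le\sum_{i,j}\Pi_{ij}^2\,\E[\Lambda_{ij}\bar g_{ij}^2]\le C\sum_{i,j}\Pi_{ij}^2\,\E[g_i^2+g_j^2]\le Ch .
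\]
Third, using $\Lambda_{ij}^{-1}\bar g_{ij}^2\le\gamma_jg_i^2+\gamma_ig_j^2$ and the identity for $Q_{ii}$ in \eqref{eq:energy},
\begin{equation}\label{eq:key}
\sum_{i,j}\E\big[\Lambda_{ij}^8Q_{ij}^2\bar g_{ij}^2\big]
\le C\sum_{i,j}\E\big[Q_{ij}^2(\gamma_jg_i^2+\gamma_ig_j^2)\big]
=2C\sum_i\E[Q_{ii}g_i^2]\le Ch .
\end{equation}

\paragraph{Step 4: The random weights are close to the optimal weights.}
For all $i$ and $j$, the resolvent identity and the comparison in Step~2 give
\begin{equation}\label{eq:dg}
|g_i-g_i^{(j)}|=|\gamma_j-1|\,|Q_{ij}|\,|g_j^{(j)}|\le3\Lambda_{ij}^3|Q_{ij}|\,\bar g_{ij}.
\end{equation}
By the Efron--Stein inequality~\citep[Theorem~3.1]{blm2013} and \eqref{eq:key},
\[
\sum_i\Var[g_i]\le\sum_{i,j}\E[(g_i-g_i^{(j)})^2]\le Ch .
\]
Next, $\sum_j\Pi_{ij}g_j=g_i$ and $\sum_j\Pi_{ij}\gamma_jg_j=v_i$, so $g_i-v_i=\sum_j\Pi_{ij}(1-\gamma_j)g_j$. Independence gives $\E[(1-\gamma_j)g_j^{(j)}]=0$. Since $\Pi$ is a contraction and $\Var[\gamma_j]\le1$,
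\[
\sum_i(\E[g_i]-v_i)^2\le\sum_j\Big(\E\big[(1-\gamma_j)(g_j-g_j^{(j)})\big]\Big)^2\le\sum_j\E[(g_j-g_j^{(j)})^2]\le Ch .
\]
Thus $\sum_i\E[(g_i-v_i)^2]\le Ch$. By \eqref{eq:dg} and \eqref{eq:key}, the same bound holds with $g_i^{(i)}$ in place of $g_i$. As $g_i^{(i)}$ is independent of $\xi_i$, and $|\xi_i|\le\Lambda_{ii}$, we obtain
\begin{equation}\label{eq:diag}
\sum_i\E[(g_i-v_i)^2\xi_i^2]\le2\sum_i\E[(g_i^{(i)}-v_i)^2]+2\sum_i\E[(g_i-g_i^{(i)})^2\xi_i^2]\le Ch .
\end{equation}

\paragraph{Step 5: Compare $Z$ with the score.}
Write $Z-S=\sum_iG_i$, where $G_i\coloneqq g_i\eta_i-v_i\xi_i$. The operators $P_i\coloneqq I-\E_i$ are commuting orthogonal projections on $L^2$, and $P_iG_i=G_i$ by Step~1. For $i\ne j$,
\[
\E[G_iG_j]=\E[(P_jG_i)(P_iG_j)]\le\tfrac12\|P_jG_i\|_2^2+\tfrac12\|P_iG_j\|_2^2 .
\]
Also, $\|P_jG_i\|_2\le\|G_i-G_i^{(j)}\|_2$, because $G_i^{(j)}$ does not depend on observation $j$. Therefore
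\begin{equation}\label{eq:div}
\E[(Z-S)^2]\le\sum_i\E[G_i^2]+\sum_{i\ne j}\E[(G_i-G_i^{(j)})^2].
\end{equation}
Since $t_i/\sqrt{\tau_i}\le\gamma_i$, Lemma~\ref{lem:chi} gives $|G_i|\le|g_i-v_i||\xi_i|+C\gamma_i^2Q_{ii}|g_i|$. By \eqref{eq:diag} and \eqref{eq:key}, the first sum in \eqref{eq:div} is at most $Ch$.

For $i\ne j$, Lemma~\ref{lem:chi} also gives $|\eta_i^{(j)}|\le C\Lambda_{ij}$ and
\[
|\eta_i-\eta_i^{(j)}|\le C\gamma_i^2\,|Q_{ii}-Q_{ii}^{(j)}|=C\gamma_i^2\,|\gamma_j-1|\,|Q_{ij}Q_{ij}^{(j)}|\le C\Lambda_{ij}^4|Q_{ij}| .
\]
Combining these bounds with \eqref{eq:dg},
\[
|G_i-G_i^{(j)}|\le|g_i-g_i^{(j)}|\,|\eta_i^{(j)}|+|g_i|\,|\eta_i-\eta_i^{(j)}|\le C\Lambda_{ij}^4|Q_{ij}|\,\bar g_{ij}.
\]
By \eqref{eq:key}, the second sum in \eqref{eq:div} is at most $Ch$. Hence $\E[(Z-S)^2]\le Ch$.

For the covariance, let $\theta_s=\theta^*+sH^{-1/2}e$. By \eqref{eq:density}, the likelihood ratio of $\theta_s$ to $\theta^*$ is $\mathsf L_s=\exp(sS-s^2U/2)$, where $U\coloneqq\sum_iv_i^2\gamma_i$. Unbiasedness at $\theta_s$ and at $\theta^*$ gives $\E[Z(\mathsf L_s-1)/s]=1$. For $0<|s|\le s_0\le1$, we have $|\mathsf L_s-1|/|s|\le(|S|+U)e^{s_0|S|}$. This bound is in $L^2$ for small $s_0$, by Lemma~\ref{lem:moments}. Letting $s\to0$ gives $\E[ZS]=1$. Consequently,
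\[
\E[Z^2]=1+\E[(Z-S)^2]\in[1,\,1+Ch].
\]
As $y$ is arbitrary, the covariance bounds follow.

\paragraph{Step 6: Estimate the barrier.}
Substituting $c_l=ut_l+\sqrt\tau\,\xi_l$ into \eqref{eq:kappa} gives
\[
A_q=\frac{(\xi_1\gamma_2-\xi_2\gamma_1)(\xi_1\gamma_3-\xi_3\gamma_1)}{\gamma_4^3},\qquad D_q=\frac{\gamma_1\gamma_2\gamma_3}{\gamma_4^3}.
\]
Given response $1$, the two factors in the numerator of $A_q$ are independent, and each has mean $\xi_1$. So $\E[A_q]=\E[\gamma_4^{-3}]=\E[D_q]$. By Lemma~\ref{lem:moments}, the $L^8$ norms of $A_q$, $D_q$, and $1/D_q$ are at most $C$. For $M\ge1$, Jensen's inequality gives
\[
|\widehat\kappa-1|\le\Big|\frac1M\sum_q(A_q-D_q)\Big|\cdot\frac1M\sum_q\frac1{D_q}.
\]
The first factor is an average of independent centered terms, so its $L^8$ norm is at most $C/\sqrt M$ by the Marcinkiewicz--Zygmund inequality. Thus $\|\widehat\kappa-1\|_4\le C/\sqrt{M+1}$, which also holds for $M=0$.

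Let $\widehat Z$ be the standardized error of $\tLC(\widehat\kappa)$. By the third inequality of Lemma~\ref{lem:chi} and Cauchy--Schwarz,
\[
|\widehat Z-Z|\le C|\widehat\kappa-1|\sum_i|g_i|\gamma_i\ell_i\le C|\widehat\kappa-1|\;\mathcal E^{1/2}\Big(\sum_i\gamma_i^3Q_{ii}^2\Big)^{1/2}.
\]
This holds for every outcome, so $\widehat\kappa$ may use the same data. H\"older's inequality and \eqref{eq:Lp} give
\[
\E[(\widehat Z-Z)^2]\le C\,\|\widehat\kappa-1\|_4^2\,\|\mathcal E\|_4\sum_i\|\gamma_i^3Q_{ii}^2\|_4\le\frac{C}{M+1}\sum_i\Pi_{ii}^2\le\frac{Chd}{M+1}.
\]
Together with Step~5, this gives $\E[(\widehat Z-S)^2]\le C\rho$.

\paragraph{Step 7: Normal approximation.}
For independent centered $X_i$ whose variances sum to $1$, one has $d_W(\sum_iX_i)\le C\sum_i\E|X_i|^3$~\citep[Chapter~3]{cgs2011}. Hence $d_W(S)\le C\sum_i|v_i|^3\le C\sqrt h$. Finally, $d_W(Z)\le d_W(S)+\E|Z-S|\le C\sqrt h$, and likewise $d_W(\widehat Z)\le C\sqrt\rho$.
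\end{proof}

\subsection{The lower bound and the bias of the existing estimators}\label{app:lower}
\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Write $\tau(u)=\tanh(u)/u$ and $u_i=x_i^\top\theta^*$. Under $\theta_s$, observation $i$ has drift $u_i+sv_i/\sqrt{\tau_i}$. By \eqref{eq:density} and Lemma~\ref{lem:moments}, the Fisher information for $s$ is
\[
I(s)=\sum_iv_i^2\,\tau\big(u_i+sv_i/\sqrt{\tau_i}\big)/\tau_i .
\]
The function $1/\tau(u)=u\coth u$ is $1$-Lipschitz. Since $|v_i|\le\sqrt h$ and $\tau_i\le1$, we have $1/\tau(u_i+sv_i/\sqrt{\tau_i})\ge(1-|s|\sqrt h)/\tau_i$. So $I(s)\le(1-h^{1/3})^{-1}$ for $|s|\le s_1\coloneqq h^{-1/6}$.

The prior density $s_1^{-1}\cos^2(\pi s/(2s_1))$ on $[-s_1,s_1]$ has Fisher information $\pi^2/s_1^2$. The van Trees inequality~\citep{gill1995} bounds the Bayes squared error below by the reciprocal of the sum of the prior information and the mean of $I(s)$. Every estimator of $s$ therefore has Bayes risk at least
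\[
\big[(1-h^{1/3})^{-1}+\pi^2h^{1/3}\big]^{-1}\ge1-11h^{1/3}.
\]
The result follows because $y^\top\theta_s=y^\top\theta^*+s\ny$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bias}]
Both estimators have coordinates $\bar c_j/\bar t_j$, where bars denote averages over the responses to query $j$. With $\tau=\tanh1$, we have $H=n\tau I$, and
\[
Z=\sqrt{\frac{n\tau}{d}}\sum_{j=1}^d\Big(\frac{\bar c_j}{\bar t_j}-1\Big)=\sqrt{\frac nd}\sum_{j=1}^d\frac{\bar\xi_j}{\bar\gamma_j}.
\]
The summands are i.i.d., so $\Var[Z]\le n\|\bar\xi_1\|_4^2\,\|1/\bar\gamma_1\|_4^2\le C$ by Lemma~\ref{lem:moments} and Jensen's inequality. Choices are independent of times, and $\E[\bar c_1]=\tau$. Using $\E[\bar\gamma_1]=1$ and Cauchy--Schwarz,
\[
\E\Big[\frac{\bar c_1}{\bar t_1}\Big]-1=\E\Big[\frac1{\bar\gamma_1}\Big]-1=\E\Big[\frac{(\bar\gamma_1-1)^2}{\bar\gamma_1}\Big]\ge\big(\E|\bar\gamma_1-1|\big)^2 .
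\]
The sequence $\sqrt n\,\E|\bar\gamma_1-1|$ is positive, and it has a positive limit by the central limit theorem and uniform integrability. The right side is thus at least $1/(Cn)$, which gives the bound on $\E[Z]$. Chebyshev's inequality gives the last claim.
\end{proof}

\subsection{Non-asymptotic concentration}\label{app:conc}
\begin{proof}[Proof of Theorem~\ref{thm:conc}]
Put $L\coloneqq\log(1/\delta)\ge1$, so that $L\le m\le2L$.

\paragraph{Step 1: Most blocks are close to their scores.}
Let $n\coloneqq\min_xn_x$, and assume $n\ge C'J^3R$ for a large universal constant $C'$. This is implied by $n\ge2C'J^4L$. All blocks have the same design, with information matrix $H_0\succeq(1-1/J)H/R$. Each block has largest leverage at most $2R/n$ and at least $d$ quadruples.

Let $Z_j$ and $S_j$ be the standardized error and score of block $j$. Theorem~\ref{thm:main}(b) gives $\E[(Z_j-S_j)^2]\le CR/n$. The blocks are independent. By Markov's inequality, the probability that at least $m$ of them have $|Z_j-S_j|>1/J$ is at most
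\[
\binom Rm\Big(\frac{CJ^2R}{n}\Big)^m\le\Big(\frac{eCJ^3R}{n}\Big)^m\le e^{-m}\le\delta .
\]

\paragraph{Step 2: The scores concentrate.}
For $A\subseteq[R]$, the sum $\sum_{j\in A}S_j$ has variance $|A|$. It is a sum of independent terms $v_i\xi_i$ with $|v_i|\le1$. Lemma~\ref{lem:moments} gives $\E|\xi_i|^p\le\frac{p!}{2}C^{p-2}$ for integers $p\ge3$. Bernstein's inequality~\citep[Theorem~2.10]{blm2013} then yields
\[
\Pb\Big(\Big|\sum_{j\in A}S_j\Big|>\sqrt{2|A|w}+Cw\Big)\le2e^{-w}\qquad\text{for all }w>0 .
\]
Apply this to $A=[R]$ with $w=L$. Apply it also to each of the at most $(eJ/2)^{2m}$ sets of size $2m$, with $w=L+2m\log(eJ/2)$. Except with probability $4\delta$,
\[
\Big|\sum_{j=1}^RS_j\Big|\le\sqrt{2RL}+CL,\qquad\max_{|A|=2m}\Big|\sum_{j\in A}S_j\Big|\le Cm\log J .
\]

\paragraph{Step 3: Bound the trimmed mean.}
Work outside the exceptional events of Steps~1 and~2, which have total probability at most $5\delta$. For $m<j\le R-m$, the increasing order statistics satisfy
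\[
S_{(j-m)}-1/J\le Z_{(j)}\le S_{(j+m)}+1/J .
\]
After summing over $j$, each outer sum contains all but $2m$ of the scores. Since $R/J=m$, we get $|\sum_{j=m+1}^{R-m}Z_{(j)}|\le\sqrt{2RL}+Cm\log J$. Therefore
\[
|\widehat\psi(y)-y^\top\theta^*|\le\|y\|_{H_0^{-1}}\frac{\sqrt{2RL}+Cm\log J}{R-2m}
\le\ny\sqrt{2L}\cdot\frac{1+CJ^{-1/2}\log J}{(1-2/J)\sqrt{1-1/J}} .
\]
Choose $J$ so that the last factor is at most $1+\epsilon$. This proves \eqref{eq:conc}.

\paragraph{Step 4: Fewer repetitions do not suffice.}
Now take the one-query instance, with $L\ge50n$, and let $u\coloneqq3L/n\ge150$. For $\epsilon=0.1$, the width in \eqref{eq:conc} is $1.1\sqrt{2u/3}\le0.08u$ at $\theta^*=0$. At $\theta^*=u$, it is $1.1u\sqrt{2/(3\tanh u)}\le0.9u$. The two intervals are disjoint. If \eqref{eq:conc} held at both values, the data distributions would satisfy $\int\min\{dP_0,dP_u\}\le10\delta$.

Let $T\coloneqq\sum_it_i$ and $\Xi\coloneqq\sum_i(c_i-ut_i/2)$. By \eqref{eq:density}, the log-likelihood ratios of $P_u$ and $P_0$ to $P_{u/2}$ are $\pm u\Xi/2-u^2T/8$. Under $P_{u/2}$, we have $\E[\Xi^2]=\E[T]\le2n/u$. Jensen's inequality gives
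\[
\log\int\min\{dP_0,dP_u\}\ge-\frac u2\,\E|\Xi|-\frac{u^2}8\,\E[T]\ge-\sqrt{\frac{3L}2}-\frac{3L}4 .
\]
For $L\ge50$, the right side exceeds $\log10-L=\log(10\delta)$, a contradiction.
\end{proof}

\end{document}
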